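\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\XX}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title[Bilinear surrogates of polynomial size]{Bilinear surrogates of polynomial size for analytic control systems that are hyperbolic on the constraint set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bilinear Koopman surrogates admit error bounds that are uniform in the control. For unstable systems, however, the dictionary size required by these bounds grows exponentially with the prediction horizon~$T$. We show that state constraints can remove this growth. Consider a real-analytic control-affine system whose Jacobian satisfies, on a compact convex set, a strict Lyapunov inequality with a constant, possibly indefinite matrix. Any number of unstable directions is allowed. We construct a time-invariant bilinear surrogate of dimension polynomial in $T+\log(1/\varepsilon)$ that predicts analytic observables up to~$\varepsilon$, pointwise and for all measurable controls, as long as the true state stays in the set. Polynomially many exact i.i.d.\ samples from a neighborhood of the set suffice. For $\mathcal C^r$-systems with large~$r$, the exponential growth rate of the dimension is $\mathcal O(1/r)$. Examples show that neither polynomial growth nor the order $1/r$ can be avoided, and that exponential size can be necessary without the Lyapunov inequality. In optimal control, we obtain hard constraint satisfaction and a suboptimality bound. Our surrogate differs from that of extended DMD, and we control its dimension but not its conditioning.
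\end{abstract}

\maketitle

\section{Introduction}

Data-based optimal and predictive control needs a model that is accurate on the whole prediction horizon and for every control the optimizer may select. The Koopman framework provides such models by propagating observables, i.e., functions of the state, along linear dynamics. We consider the control-affine system
\begin{equation}\label{eq:ode}
\dot x=f(x,u):=g_0(x)+\sum\nolimits_{i=1}^{n_c}u_i\,g_i(x),\qquad x(0)=x_0\in\RR^d,
\end{equation}
where controls are measurable functions with values in a compact convex set $\UU\subset\RR^{n_c}$. The Koopman generator $f(\cdot,u)\cdot\nabla$ is affine in~$u$. Its approximation by extended Dynamic Mode Decomposition (eDMD) is therefore a bilinear system~\cite{POR20}.

Approximation by bilinear systems on a fixed horizon is classical~\cite{Kre75}. Finite-data bounds for eDMD were derived in~\cite{NPPSW23,ZZ23}. Schaller, Worthmann, Philipp, Peitz and N\"uske~\cite{SWPPN23} studied estimates that are uniform in the control and pointed out their use in state-constrained optimal control. For a compact set~$\XX$ containing the state constraint set, they measure the error in $L^2$ on
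\begin{equation}\label{eq:A}
\mathcal A_u(t):=\{x_0\in\XX \mid x(s;x_0,u)\in\XX\text{ for all }s\in[0,t]\}.
\end{equation}
We ask how the dimension of a surrogate has to grow with the horizon~$T$ if accuracy is required on these sets only.

For unstable systems, exponential growth looks inevitable. The propagated observable varies on a length scale $e^{-\lambda T}$, which a finite-element mesh has to resolve. For partition dictionaries of measure-preserving maps, exponential lower bounds in terms of entropy are given in~\cite{HH25}. Exact bilinear embeddings are no general remedy, since they require the $g_i$ to generate a finite-dimensional Lie algebra~\cite{KS26}. Carleman linearization converges exponentially fast on short horizons~\cite{FP17,AZSM22}, while long-time results rest on stability~\cite{AZSM22,Liu21} or on non-resonance conditions for systems without inputs~\cite{WWL24}. Pointwise one-step bounds are available for kernel eDMD~\cite{KPSSW25}, see also the survey~\cite{Str25}. In predictive control, one-step bounds are commonly iterated by reprojecting after each step~\cite{BGSW25,HS26}, but then the predictor is no longer bilinear.

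Our first key contribution is to show that instability alone does not force exponential growth. We assume that $\XX$ is convex and that $PD_xf+D_xf^\top P\prec0$ holds on $\XX\times\UU$ for a constant symmetric matrix~$P$ of arbitrary signature. For analytic vector fields and observables, Theorem~\ref{thm:main} provides a bilinear surrogate of dimension
\[
N\le C\big(T+\log(1/\varepsilon)\big)^{\kappa}
\]
whose error is at most~$\varepsilon$ at \emph{every} point of $\mathcal A_u(t)$, for all controls and all $t\le T$. It is built from polynomially many exact samples. To the best of our knowledge, no subexponential bound was known for a general class of unstable nonlinear control systems. Our second key contribution consists of lower bounds, valid for every dictionary, for explicit examples. One of them is a planar polynomial system that has surrogates of polynomial size on one box and needs dimension $ce^T$ on a larger box.

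The construction does not resolve the scale $e^{-\lambda T}$. Under our assumption, two trajectories that stay in~$\XX$ under the same control are exponentially close except near the two ends of the time interval. Hence a Taylor expansion around a surviving reference trajectory predicts the true one. Which references survive depends on the future of the control. A linear model can nevertheless average over all references and discard those that leave. Such averages, unlike point values, can be computed with exponential accuracy at polynomial resolution.

Several tools are borrowed. Parametrizing orbits by their initial stable and final unstable coordinates is standard in hyperbolic dynamics and underlies Rugh's treatment of transfer operators~\cite{Rug92}. The robustness of hyperbolic correlation functions under discretization is known for autonomous maps~\cite{BKL02}. Expansions along a reference trajectory are the basis of Taylor-model integration~\cite{BM98}.

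Section~\ref{sec:setting} introduces the surrogates and the hyperbolicity assumption. Section~\ref{sec:core} contains the construction for trigonometric vector fields. The finite-data result and the lower bounds follow in Section~\ref{sec:data}. Section~\ref{sec:ocp} treats optimal control, and Section~\ref{sec:concl} concludes.

\section{Bilinear surrogates and hyperbolicity}\label{sec:setting}

\subsection{Bilinear surrogate models}
A \emph{bilinear surrogate} of dimension~$N$ consists of matrices $L(u)=L_0+\sum_iu_iL_i\in\RR^{N\times N}$, a measurable lifting $\Psi:\XX\to\RR^N$, and a vector $c_\varphi\in\RR^N$ for each observable~$\varphi$ of interest. Its prediction is
\begin{equation}\label{eq:surr}
\tilde\varphi(t;x_0,u)=\langle z(t),c_\varphi\rangle,\qquad \dot z=L(u(t))^\top z,\quad z(0)=\Psi(x_0).
\end{equation}
Equivalently, $\tilde\varphi=\langle\Psi(x_0),W(0,t)c_\varphi\rangle$, where the \emph{propagator} of $L(u(\cdot))$ is defined by $\partial_tW(s,t)=W(s,t)L(u(t))$ and $W(s,s)=I$. The surrogate is \emph{$\varepsilon$-accurate on $[0,T]$} if
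\[
|\varphi(x(t;x_0,u))-\tilde\varphi(t;x_0,u)|\le\varepsilon
\]
holds for all controls~$u$, all $t\in[0,T]$ and all $x_0\in\mathcal A_u(t)$.

\subsection{Hyperbolicity on the constraint set}

\begin{assum}\label{as:hyp}
The set $\XX\subset\RR^d$ is compact and convex, and there is a symmetric matrix~$P$ such that $PD_xf(x,u)+D_xf(x,u)^\top P$ is negative definite for all $(x,u)\in\XX\times\UU$.
\end{assum}

For positive definite~$P$, this is Demidovich's contraction condition. For indefinite~$P$, it is strict dominance with rate zero in the sense of~\cite{FS19}. By the inertia theorem, it holds if $\XX\times\UU$ is a small convex neighborhood of any hyperbolic equilibrium. It is not restricted to small sets.

\begin{exmp}
For $\dot x_1=x_2$, $\dot x_2=F(x_1,u)-\gamma x_2$, the choice $P=-\left(\begin{smallmatrix}\gamma&1\\1&0\end{smallmatrix}\right)$ gives $PD_xf=-\operatorname{diag}(\partial_{x_1}F,1)$. For the inverted pendulum, $F=\sin x_1+u$, Assumption~\ref{as:hyp} thus holds on every compact convex subset of $\{|x_1|<\pi/2\}$ and for every bound on the torque. For the Duffing oscillator of~\cite{SWPPN23}, $F=x_1-2x_1^3u$, it holds if $6ux_1^2<1$ on $\XX\times\UU$.
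\end{exmp}

The matrix $P$ is necessarily invertible. After an affine change of coordinates and a scaling of~$P$, we may suppose that $\XX\subset(-1,1)^d$, $x=(x^-,x^+)\in\RR^{d_-}\times\RR^{d_+}$ and $P=\operatorname{diag}(I,-I)$. We use the following form of the quadratic-form criterion for exponential dichotomies, cf.~\cite{Cop78}.

\begin{lem}\label{lem:dich}
Let $A:[0,t]\to\RR^{d\times d}$ be measurable with $\|A\|\le\Lambda$ and $v^\top PAv\le-\lambda|v|^2$ for all~$v$, where $\lambda>0$. For integrable~$b$, the equation $\dot y=Ay+b$ has exactly one solution with prescribed $y^-(0)$ and $y^+(t)$. If $t\ge1$, then, with $C=C(\lambda,\Lambda)$,
\begin{align}
\sup|y|&\le C\big(|y^-(0)|+|y^+(t)|+\|b\|_{L^1}\big),\label{eq:bvp}\\
|y(s)|&\le C\big(e^{-\lambda s}|y^-(0)|+e^{-\lambda(t-s)}|y^+(t)|\big)\qquad\text{if }b=0.\label{eq:decay}
\end{align}
\end{lem}
\begin{proof}
The function $q=|y^+|^2-|y^-|^2$ satisfies $\dot q\ge2\lambda|y|^2-2|y||b|$. Hence
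\[
2\lambda\|y\|_{L^2}^2\le|y^-(0)|^2+|y^+(t)|^2+2\|b\|_{L^1}\sup|y|.
\]
This gives uniqueness, and existence follows by linear algebra. For $t\ge1$, Gronwall's inequality on intervals of length one yields $\sup|y|\le e^\Lambda(\|y\|_{L^2}+\|b\|_{L^1})$, and \eqref{eq:bvp} follows. If $b=0$, then $\dot q\ge2\lambda|q|$, so that
\[
-e^{-2\lambda s}|y^-(0)|^2\le q(s)\le e^{-2\lambda(t-s)}|y^+(t)|^2 .
\]
For $s\in[s_1,s_1+1]\subset[0,t]$, we have $2\lambda|y(s)|^2\le e^{2\Lambda}(q(s_1+1)-q(s_1))$. This proves~\eqref{eq:decay}.
\end{proof}

\section{Projection error: Polynomial bounds in the horizon}\label{sec:core}

In this section, we construct the surrogate for known trigonometric vector fields. Let $\VV_K$ be the space of real $2\pi$-periodic trigonometric polynomials of degree at most~$K$ in each variable, with the $L^2$-norm, and let $\Pi_K$ be the orthogonal projection onto it. We use the same symbols for vector-valued functions. A single integer~$Q$ will bound the degree, the horizon and $\log(1/\varepsilon)$.

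\begin{assum}\label{as:trig}
Let $\lambda,\rho>0$ and $\Lambda\ge1$. The set $\XX$ is compact and convex, $\Omega:=\{x\mid\operatorname{dist}(x,\XX)<4\rho\}\subset(-1,1)^d$, and $g_0,\dots,g_{n_c}\in\VV_Q$. For all $u\in\UU$, we have
\begin{equation}\label{eq:hyp}
v^\top PD_xf(x,u)v\le-\lambda|v|^2\qquad\text{for }x\in\Omega,\ v\in\RR^d,
\end{equation}
with $P=\operatorname{diag}(I,-I)$, and $f,D_xf,D_x^2f$ are bounded by~$\Lambda$ on the complex strip $|\operatorname{Im}x|\le(1+\sqrt d)/Q$.
\end{assum}

Every $v\in\VV_K$ satisfies Bernstein's bound $|v(x+iy)|\le e^{K|y|_1}\|v\|_\infty$. So the last condition follows from a real $\mathcal C^2$-bound, with $\Lambda$ independent of~$Q$. Throughout this section, constants depend only on $d,\lambda,\Lambda,\rho$, and $Q$ exceeds a threshold depending only on these numbers.

\subsection{Switching and short-time propagation}
It is convenient to allow switching at first. A \emph{staged model} with $J$ switches consists of Euclidean spaces $E_0,\dots,E_J$, operators $L^{(j)}(u)$ on~$E_j$ that are affine in~$u$, linear maps $S_j:E_j\to E_{j-1}$, a lifting $\Psi:\XX\to E_0$ and a vector $c\in E_J$. For a partition $\mathbf t=(0=t_0<t_1<\dots<t_{J+1}=t)$, its output is
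\[
\tilde y_J(\mathbf t)=\langle\Psi(x_0),W_0S_1W_1\cdots S_JW_Jc\rangle,
\]
where $W_j$ is the propagator of $L^{(j)}(u(\cdot))$ on $[t_j,t_{j+1}]$.

\begin{lem}\label{lem:clock}
Let $\nu>0$, and let a staged model be given for each $J\le J_{\max}$. There is a bilinear surrogate on the direct sum of all their spaces with prediction $\mathbb E[\mathbf 1_{J\le J_{\max}}\tilde y_J(\mathbf t)]$, where $t_1,\dots,t_J$ are the points of a Poisson process of rate~$\nu$ in $[0,t]$.
\end{lem}
\begin{proof}
For fixed~$J$, take the block matrix with diagonal blocks $L^{(j)}(u)-\nu I$ and superdiagonal blocks $\nu S_j$. Place $\Psi$ in the first block and $c$ in the last. By variation of constants, the prediction is $\nu^Je^{-\nu t}\int_{0<t_1<\dots<t_J<t}\tilde y_J(\mathbf t)\dd t_1\cdots\mathrm dt_J$. Now sum over~$J$.
\end{proof}

The resulting surrogate is deterministic. The Poisson process only serves to describe its output.

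Let $\Sigma:=\{x\in\mathbb C^d\mid|\operatorname{Im}x|\le1/Q\}$. A \emph{weight with bound $\Gamma\ge1$} is a square matrix function $A(x,u)$ that is affine in~$u$, periodic and holomorphic in $x\in\Sigma$, real for real~$x$, and satisfies $\|A\|\le\Gamma$ on $\Sigma\times\UU$. The weighted Koopman generator $\calL^uv=(f(\cdot,u)\cdot\nabla)v+A(\cdot,u)v$ has the propagator
\[
(\calK(s,t)v)(x(s))=M(s,t)\,v(x(t)),
\]
where $x(\cdot)$ solves~\eqref{eq:ode} and $M$ is the propagator of $A(x(\cdot),u(\cdot))$. Let $\calK_K(s,t)$ be the propagator of the Galerkin projection $\Pi_K\calL^u|_{\VV_K}$.

\begin{lem}\label{lem:gal}
Let $\theta=t-s\ge0$. Then $\calK(s,t)$ and $\calK_K(s,t)$ have $L^2$-norm at most $e^{(\Gamma+d\Lambda)\theta}$. If $Q\le K\le K'$, $v\in\VV_K$ and $\mu=e^{-\Lambda\theta}/K$, then
\[
\|\calK(s,t)v-\calK_{K'}(s,t)v\|_\infty\le(K'/\mu)^{d+1}e^{C\Gamma(1+\theta)}e^{-\mu K'/2}\|v\|_{L^2}.
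\]
\end{lem}
\begin{proof}
Integration by parts gives $\langle v,\calL^uv\rangle\le(\Gamma+d\Lambda)\|v\|_{L^2}^2$, which proves the first claim. Along complex solutions in~$\Sigma$, the imaginary part grows at most at the exponential rate~$\Lambda$. Hence, for $s'\in[s,t]$, the function $w(s')=\calK(s',t)v$ is holomorphic on $|\operatorname{Im}x|\le\mu$ and bounded there by $B=Ce^{\Gamma\theta}K^{d/2}\|v\|_{L^2}$. Its $m$-th Fourier coefficient is at most $Be^{-\mu|m|}$, so
\[
\|(I-\Pi_{K'})w(s')\|_{\mathcal C^1}\le CB\mu^{-d-1}e^{-\mu K'/2}.
\]
The difference $\Pi_{K'}w(s')-\calK_{K'}(s',t)v$ vanishes at $s'=t$ and solves the backward Galerkin equation with source $\Pi_{K'}\calL^u(I-\Pi_{K'})w$. We estimate it in $L^2$ by the first claim and use $\|\cdot\|_\infty\le C(K')^{d/2}\|\cdot\|_{L^2}$ on $\VV_{K'}$.
\end{proof}

At polynomial resolution, Lemma~\ref{lem:gal} only reaches times of order $\log Q$. We show next that averages over surviving trajectories can be computed up to time~$Q$.

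\subsection{Averages over surviving trajectories}
Fix a control and a partition of $[0,t]$. A \emph{broken trajectory} with jumps $\zeta=(\zeta_1,\dots,\zeta_J)$ solves~\eqref{eq:ode} between the switching times and satisfies $x(t_j)=x(t_j-)+\zeta_j$. Let $O_\zeta$ be the open set of initial states whose broken trajectory, including its left limits, lies in~$\Omega$.

\begin{lem}\label{lem:pin}
Let $1\le t\le Q$.
\begin{enumerate}
\item The map $x(0)\mapsto\xi:=(x^-(0),x^+(t))$ is a diffeomorphism from $O_\zeta$ onto its image, with Jacobian $\det(\partial x^+(t)/\partial x^+(0))>0$.
\item Fix a broken trajectory in~$\Omega$. Perturb $\xi$ and at most one jump $\zeta_j$ by a complex vector $\Delta=(\Delta\xi,\Delta\zeta_j)$ with $|\Delta|\le Q^{-3}$. Then there is a complex broken trajectory with the perturbed data within distance $CQ|\Delta|$ of the given one. It is holomorphic in~$\Delta$ and real for real~$\Delta$.
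\end{enumerate}
\end{lem}
\begin{proof}
(1) The difference of two broken trajectories with the same jumps is continuous and solves $\dot y=Ay$, where $A$ is an average of $D_xf$ over a segment in the convex set~$\Omega$. So Lemma~\ref{lem:dich} gives injectivity. Applied to the variational equation on $[0,s]$, it shows that $\det(\partial x^+(s)/\partial x^+(0))$ never vanishes. This determinant equals one at $s=0$.

(2) Write the deviation as $v=y+\mathbf 1_{[t_j,t]}\Delta\zeta_j$ with continuous~$y$, and let $A=D_xf$ along the given trajectory. We have to solve
\[
\dot y=Ay+\mathbf 1_{[t_j,t]}A\Delta\zeta_j+\mathcal N(v),\qquad y^-(0)=\Delta\xi^-,\quad y^+(t)=\Delta\xi^+-\Delta\zeta_j^+,
\]
where $\mathcal N(0)=0$ and $\|D\mathcal N(v)\|\le\Lambda|v|$ for $|v|\le1/Q$. By~\eqref{eq:bvp} and $t\le Q$, the associated fixed-point map preserves a ball $\sup|y|\le CQ^{-2}$ and has Lipschitz constant $\mathcal O(1/Q)$ on it. It maps $y=0$ to a function of size $\mathcal O(Q|\Delta|)$. Its fixed point has the stated properties.
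\end{proof}

Let $Q\le\Gamma\le\nu$ be integers and put $k=\nu^3$. Choose $\chi:\RR^d\to[0,1]$ of class $\mathcal C^k$, equal to one within distance~$\rho$ of~$\XX$ and supported within distance~$3\rho$, such that
\begin{equation}\label{eq:chi}
|\partial^\alpha\chi|\le(Ck)^{|\alpha|}\qquad\text{for }|\alpha|\le k.
\end{equation}
Such cutoffs are obtained by repeated convolution, see~\cite[Theorem~1.4.2]{Hor83}.

For $J\le2\nu Q$, let the following be given: Euclidean spaces $F_0,\dots,F_J$ of dimension at most~$\Gamma$; weights $A_j$ on~$F_j$ with bound~$\Gamma$; linear maps $R_j(x):F_j\to F_{j-1}$ that are periodic and holomorphic on~$\Sigma$; an entire $F_0$-valued function~$a$; and $b\in F_J$. The functions $R_j$ and $a$ are real for real~$x$. We require
\begin{equation}\label{eq:size}
\max\{1,\sup|a|\}\,\max\{1,|b|\}\prod\nolimits_{j=1}^J\max\{1,\sup\nolimits_\Sigma\|R_j\|\}\le e^\Gamma,
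\end{equation}
where the supremum of $|a|$ is taken over the complex points within distance one of~$\Omega$. Define
\begin{equation}\label{eq:I}
\mathcal I=\int_{\RR^d}\prod_{j=0}^J\chi(\bar x(t_j))\,\big\langle a(\bar x(0)),M_0R_1(\bar x(t_1))M_1\cdots R_J(\bar x(t_J))M_Jb\big\rangle\dd\bar x(0).
\end{equation}
Here, $\bar x$ solves~\eqref{eq:ode} and $M_j$ is the propagator of $A_j(\bar x(\cdot),u(\cdot))$ on $[t_j,t_{j+1}]$.

\begin{prop}\label{prop:avg}
There is a staged model with $J$ switches and spaces of dimension at most $\nu^C$, in which only the lifting depends on~$a$ and only the output vector depends on~$b$, such that for all controls:
\begin{enumerate}
\item $|\tilde y_J(\mathbf t)|\le e^{C\Gamma Q}$ for every partition with $t\le Q$;
\item $|\tilde y_J(\mathbf t)-\mathcal I|\le e^{-\nu}$ if $1\le t\le Q$ and $t_{j+1}-t_j\le3/Q$ for all~$j$.
\end{enumerate}
\end{prop}
\begin{proof}
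Regard $\chi$ and $\chi a$ as periodic functions, and let $\calK^{(j)}$ be the weighted Koopman propagator for $A_j$ on $[t_j,t_{j+1}]$. Then
\[
\mathcal I=\langle\chi a,\calK^{(0)}\chi R_1\calK^{(1)}\cdots\chi R_J\calK^{(J)}b\rangle_{L^2}.
\]
Put $K=6Q^3k^2$ and $K'=K\nu^3$. The staged model has the spaces $\VV_{K'}\otimes F_j$, the Galerkin projections of the weighted generators, the transitions $S_j=\Pi_K\chi R_j$, the lifting $\Pi_{K'}(\chi a)$, and the constant function~$b$ as output vector. Claim~(1) follows from Lemma~\ref{lem:gal} and~\eqref{eq:size}. We prove~(2) in three steps.

\emph{Step 1: Smooth dependence on jumps.} Define $\mathcal I(\zeta)$ by~\eqref{eq:I} with broken trajectories. A stage that starts in $\operatorname{supp}\chi$ stays in~$\Omega$, since $3\Lambda/Q<\rho$. Thus the integrand, as a function of $(\bar x(0),\zeta)$, has compact support in the open set $\{\bar x(0)\in O_\zeta\}$. Changing variables by Lemma~\ref{lem:pin}(1) gives $\mathcal I(\zeta)=\int w(\xi,\zeta)\dd\xi$. Here $w$ includes the factor $\det(\partial\bar x(0)/\partial\xi)$ and, extended by zero, is a $\mathcal C^k$-function supported in $(-1,1)^d\times(-2,2)^{dJ}$.

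Fix a point of its support and an index~$j$. We replace each factor~$\chi$ by its Taylor polynomial of degree~$k$ at the corresponding point of the trajectory. This does not change the derivatives of~$w$ up to order~$k$ at the fixed point. By Lemma~\ref{lem:pin}(2), the modified function is holomorphic for $|\Delta|\le1/(Q^3k)$, and there the trajectory moves by at most $1/(Qk)$. On half of this ball,
\begin{itemize}
\item each Taylor polynomial is bounded by~$2$, by~\eqref{eq:chi};
\item the inner product in~\eqref{eq:I} is bounded by $e^{\Gamma+\Gamma Q}$;
\item the Jacobian is bounded by $(CQ)^d$, by Cauchy's estimate.
\end{itemize}
Cauchy's estimate in any component $\zeta_{j,l}$ of~$\zeta_j$ and integration over~$\xi$ yield
\begin{equation}\label{eq:der}
|\partial_{\zeta_{j,l}}^k\mathcal I(\zeta)|\le B:=CQ^d\,2^Je^{2\Gamma Q}(2Q^3k^2)^k\qquad\text{for all }\zeta.
\end{equation}

\emph{Step 2: Inserting the projections.} For $\zeta\in[-\pi,\pi]^{dJ}$, a jump from $\Omega$ cannot reach another periodic copy of~$\Omega$. Hence $\mathcal I(\zeta)$ is obtained from the operator product by inserting the translation by~$\zeta_j$ to the left of each $\chi R_j$. The projection $\Pi_K$ is the integral of the translations against the Dirichlet kernel. Consequently,
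\[
\mathcal I_K:=\langle\chi a,\calK^{(0)}\Pi_K\chi R_1\calK^{(1)}\cdots\Pi_K\chi R_J\calK^{(J)}b\rangle_{L^2}
\]
is the value at $\zeta=0$ of the Fourier partial sum of $\mathcal I(\cdot)$ of degree~$K$ in all variables. By~\eqref{eq:der}, truncation in one block~$\zeta_j$ causes a uniform error of at most $CBK^{d-k}$. Truncation in any other block has norm at most $(2K+1)^d$ on bounded functions. Telescoping and using $J\le2\nu^2$, $\Gamma Q\le\nu^2$ and $K\le6\nu^9$, we obtain
\[
|\mathcal I-\mathcal I_K|\le CJ(2K+1)^{dJ}BK^{d-k}\le e^{C\nu^2\log\nu}\,3^{-\nu^3}\le\tfrac12e^{-\nu}.
\]

\emph{Step 3: Galerkin propagation.} In $\mathcal I_K$, each $\calK^{(j)}$ acts on an element of $\VV_K\otimes F_j$ for a time of at most $3/Q$. So Lemma~\ref{lem:gal} applies with $\mu\ge1/(2K)$. Replacing the propagators one at a time gives $|\mathcal I_K-\tilde y_J(\mathbf t)|\le e^{C\nu^2}e^{-\nu^3/4}\le\frac12e^{-\nu}$.
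\end{proof}

\subsection{From averages to pointwise predictions}

\begin{thm}\label{thm:core}
Let Assumption~\ref{as:trig} hold with $Q$ sufficiently large. Then there is a bilinear surrogate of dimension at most $Q^C$ that is $e^{-Q}$-accurate on $[0,Q]$ for every $\varphi\in\VV_Q$ with $\|\varphi\|_\infty\le1$.
\end{thm}
\begin{proof}
We construct a staged model for each $J\le2\nu Q$ and combine these models by Lemma~\ref{lem:clock}. The number~$\Gamma$ is determined in Step~2, independently of $J$ and~$\nu$, and then we set $\nu=\Gamma Q^5$. For the error analysis, fix $u$, $t\le Q$ and $x_0\in\mathcal A_u(t)$, and let $x(\cdot)$ be the true trajectory. Call a partition \emph{regular} if $|t_j-j/\nu|\le1/Q$ for $0\le j\le J+1$. A regular partition has $J\le2\nu Q$ and gaps of at most $3/Q$.

\emph{Step 1: Short times.} Put $\tau=(2/\lambda)\log Q$, $J_0=\lceil\nu\tau\rceil$ and $D=\lceil Q^3e^{\Lambda(2\tau+1)}\rceil\le Q^C$. For the unweighted generator, Lemma~\ref{lem:gal} gives
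\begin{equation}\label{eq:short}
\|\calK(s,t)\varphi-\calK_D(s,t)\varphi\|_\infty\le e^{-3Q}\qquad\text{if }0\le t-s\le2\tau+1.
\end{equation}
For $J<2J_0$, we use this Galerkin model in every stage, with identity transitions and evaluation at~$x_0$ as the lifting. A regular partition then has $t\le2\tau+1$, so the error is at most $e^{-3Q}$.

\emph{Step 2: The weights for long times.} Let $J\ge2J_0$, $J_*=J-J_0$ and $t_*=t_{J_*}$. For regular partitions, $t_*\ge1$ and $|t-t_*-\tau|\le1$. We specify the data in~\eqref{eq:I}.

For $j\ge J_*$, let $F_j=\VV_D$ and $A_j=\Pi_D(f(\cdot,u)\cdot\nabla)$, which does not depend on the reference state. Let $R_j=I$ for $j>J_*$, and $b=\varphi$. These stages produce $\psi:=\calK_D(t_*,t)\varphi$.

The earlier stages carry Taylor expansions in a variable $Y\in\mathbb C^d$. We measure power series by the Euclidean norm of their coefficients, i.e., in the Hardy space of the unit polydisc. Let $\mathcal T_n$ be the truncation onto the space $\mathcal P_n$ of polynomials of degree at most~$n$. The Cauchy--Schwarz inequality gives
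\begin{equation}\label{eq:tail}
|(G-\mathcal T_nG)(Y)|\le\|G\|\,|Y|^n\qquad\text{for }|Y|\le1/2.
\end{equation}
For $\bar x\in\Sigma$, put $f_{\bar x,u}(Y)=Q\big(f(\bar x+Y/Q,u)-f(\bar x,u)\big)$. This function is bounded by $\sqrt d\Lambda$ on the polydisc. Hence
\begin{equation}\label{eq:carl}
\|f_{\bar x,u}\cdot\nabla p\|\le\Lambda_1n\|p\|\qquad\text{for }p\in\mathcal P_n,\text{ where }\Lambda_1=d^{3/2}\Lambda.
\end{equation}
Let $\sigma=Q^{-4}e^{-\Lambda\tau}$, and let $\gamma^+$ be the centered Gaussian density on $\RR^{d_+}$ with standard deviation $\sigma/Q$ in each coordinate. (A density in dimension zero is the constant one.) The linear map that sends $v\in\VV_D$ to
\[
(\mathcal G_{\bar x}v)(Y)=v(\bar x+Y/Q)\,\gamma^+(Y^+/Q)
\]
has norm at most $\exp(Q^{c_1})$ for $\bar x\in\Sigma$ and some integer $c_1\ge1$. With $n_*=Q^{c_1+1}$ and $\vartheta=1+8\Lambda_1/\lambda$, define the orders
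\begin{equation}\label{eq:orders}
n_j=\left\lceil n_*\Big(3Q\,\frac{\nu+J_*-j}{\nu+j}\Big)^{\vartheta}\right\rceil,\qquad0\le j<J_*.
\end{equation}
They are nonincreasing in~$j$ and lie between $n_*$ and $2n_*(3Q)^{2\vartheta}$.

For $j<J_*$, let $F_j=\mathcal P_{n_j}\otimes\bigwedge^{d_+}\RR^d$ and
\[
A_j(\bar x,u)=\mathcal T_{n_j}(f_{\bar x,u}\cdot\nabla)\otimes I+I\otimes\big(D_xf(\bar x,u)^{[d_+]}\big)^\top,
\]
where $[d_+]$ denotes the additive compound matrix. Let $\omega$ be the wedge product of the last $d_+$ unit vectors. The propagator of the second summand on $[0,t_*]$ has the $(\omega,\omega)$-entry $\det(\partial\bar x^+(t_*)/\partial\bar x^+(0))$. For $j<J_*$, let $R_j$ be the inclusion, and put $R_{J_*}(\bar x)v=(\mathcal T_{n_*}\mathcal G_{\bar x}v)\otimes\omega$. Finally, define $a$ by
\[
\langle a(\bar x),p\otimes\omega'\rangle=\gamma^-(x_0^--\bar x^-)\;p\big(Q(x_0-\bar x)\big)\,\langle\omega,\omega'\rangle.
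\]
Without the factor $\gamma^-$, the integrand of~\eqref{eq:I} is bounded by $\exp(Q^{c_2})$ for some $c_2\ge2$. We let $\gamma^-$ be the centered Gaussian density on $\RR^{d_-}$ with standard deviation $\sigma Q^{-c_2}$. Then references with $|x_0^--\bar x^-(0)|>\sigma$ contribute at most $e^{-3Q}$ to~$\mathcal I$.

All dimensions and weights are bounded by a power of~$Q$, and all $R_j$ except $R_{J_*}$ have norm one. So the hypotheses of Proposition~\ref{prop:avg} hold with $\Gamma$ equal to a fixed power of~$Q$.

\emph{Step 3: Accuracy of the expansion.} Let the partition be regular. Consider a reference~$\bar x$ for which all cutoff factors are nonzero and $|x_0^--\bar x^-(0)|\le\sigma$. It stays in~$\Omega$ on $[0,t]$. The scaled difference $Y=Q(x-\bar x)$ solves $\dot Y=f_{\bar x,u}(Y)$. Put $\beta(s)=1+\min\{s,t_*-s\}$. Since $e^{-\lambda\tau}=Q^{-2}$, estimate~\eqref{eq:decay} on $[0,t]$ gives
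\begin{equation}\label{eq:close}
|Y(s)|\le CQ^{-1}e^{-\lambda\beta(s)}\le e^{-2-\lambda\beta(s)}\qquad\text{for }s\in[0,t_*].
\end{equation}

Write $n(s)=n_j$ for $s\in[t_j,t_{j+1})$. The orders were chosen so that
\begin{equation}\label{eq:budget}
\Lambda_1\int_s^{t_*}n(s')\dd s'\le\lambda\beta(s)\,n(s).
\end{equation}
To see this, let $s\in[t_j,t_{j+1})$. Freezing either the numerator or the denominator in~\eqref{eq:orders} and comparing with an integral, we get
\[
\sum_{i=j}^{J_*-1}n_i\le2n_j\Big(1+\frac{\min\{\nu+j,\,\nu+J_*-j\}}{\vartheta-1}\Big)\le2n_j\Big(1+\frac{2\nu\beta(s)}{\vartheta-1}\Big),
\]
where the second inequality uses regularity. Summation by parts, monotonicity of the~$n_i$ and regularity then give
\[
\sum_{i=j}^{J_*-1}n_i(t_{i+1}-t_i)\le\frac1\nu\sum_{i=j}^{J_*-1}n_i+\frac{2n_j}Q\le n_j\Big(\frac4Q+\frac{\lambda\beta(s)}{2\Lambda_1}\Big),
\]
and \eqref{eq:budget} follows.

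The polynomial factor in~\eqref{eq:I} is $p_0$, where
\[
-\partial_sp_s=\mathcal T_{n(s)}(f_{\bar x,u}\cdot\nabla p_s),\qquad p_{t_*}=\mathcal T_{n_*}G,\qquad G=\mathcal G_{\bar x(t_*)}\psi .
\]
By \eqref{eq:carl} and~\eqref{eq:budget}, $\|p_s\|\le e^{\lambda\beta(s)n(s)}\|G\|$. Using \eqref{eq:tail} and~\eqref{eq:close}, we find
\[
\Big|\frac{\mathrm d}{\mathrm ds}p_s(Y(s))\Big|=\big|\big((I-\mathcal T_{n(s)})(f_{\bar x,u}\cdot\nabla p_s)\big)(Y(s))\big|\le\Lambda_1n(s)e^{-2n(s)}\|G\|.
\]
Moreover, $|p_{t_*}(Y(t_*))-G(Y(t_*))|\le e^{-2n_*}\|G\|$, and $\|G\|\le C\exp(Q^{c_1})$ by~\eqref{eq:short}. Since $n(s)\ge n_*=Q^{c_1+1}$, integration yields
\begin{equation}\label{eq:taylor}
\big|p_0(Y(0))-\psi(x(t_*))\,\gamma^+\big(x^+(t_*)-\bar x^+(t_*)\big)\big|\le e^{-3Q}.
\end{equation}

\emph{Step 4: Normalization.} In~\eqref{eq:I}, substitute $\xi=(\bar x^-(0),\bar x^+(t_*))$. By Lemma~\ref{lem:pin}(1) on $[0,t_*]$, the Jacobian of this substitution is exactly the determinant contained in the integrand. Since $\xi$ ranges over a bounded set, \eqref{eq:taylor} and the choice of~$\gamma^-$ give
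\[
\mathcal I=\psi(x(t_*))\int\gamma^-(x_0^--\xi^-)\,\gamma^+(x^+(t_*)-\xi^+)\prod_{j=0}^J\chi(\bar x(t_j))\dd\xi+\mathcal O(e^{-3Q}),
\]
where the integral extends over the image of the substitution. Suppose that $|\xi^--x_0^-|\le\sigma$ and $|\xi^+-x^+(t_*)|\le\sigma$. Lemma~\ref{lem:pin}(2), applied to the true trajectory, provides a reference with these data within distance $CQ\sigma$ of $x(\cdot)$ on $[0,t_*]$. On $[t_*,t]$, the distance is at most $CQ\sigma e^{\Lambda(\tau+1)}\le\rho$. So such $\xi$ belong to the image, and all cutoff factors equal one for them. The remaining~$\xi$ have Gaussian mass at most $e^{-3Q}$. Together with~\eqref{eq:short}, this shows $\mathcal I=\varphi(x(t))+\mathcal O(e^{-3Q})$.

\emph{Step 5: Removing the switches.} By Step~1 and Proposition~\ref{prop:avg}, we have $|\tilde y_J(\mathbf t)-\varphi(x(t))|\le e^{-2Q}$ for regular partitions and $|\tilde y_J(\mathbf t)|\le e^{C\Gamma Q}$ for all partitions. The Poisson partition is regular if its counting function differs from $\nu s$ by at most $\nu/(2Q)$ for all $s\le t$. By Bernstein's maximal inequality, this fails with probability at most $2e^{-\nu/(10Q^3)}=2e^{-\Gamma Q^2/10}$. The error of the surrogate from Lemma~\ref{lem:clock} is therefore at most
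\[
e^{-2Q}+2(1+e^{C\Gamma Q})e^{-\Gamma Q^2/10}\le e^{-Q}.
\]
Its dimension is at most $(2\nu Q+1)^2\nu^C\le Q^{C'}$. Its matrices do not depend on $x_0$, $t$, $\varphi$ or the control function.
\end{proof}

\section{Finite-data error bound and lower bounds}\label{sec:data}

We now state the main result for an unknown system. As in generator eDMD, data is collected for the constant controls $e_0=0$ and $e_1,\dots,e_{n_c}$, the unit vectors.

\begin{assum}\label{as:data}
The vector fields are defined near a compact neighborhood $\XX'$ of~$\XX$. For each $i\in\{0,\dots,n_c\}$, the exact values of $f(\cdot,e_i)$ are available at $m$ points drawn independently and uniformly from~$\XX'$.
\end{assum}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:hyp} and~\ref{as:data} hold, and let finitely many observables be given. There are constants $C$ and~$\kappa$ with the following property. For $T\ge1$ and $\varepsilon,\delta\in(0,1/2]$, put
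\begin{enumerate}
\item $N_*=C(T+\log(1/\varepsilon))^\kappa$ if the $g_i$ and the observables are real-analytic near~$\XX'$;
\item $N_*=C(e^T/\varepsilon)^{\kappa/r}$ if they are of class $\mathcal C^r$ near~$\XX'$ with $r\ge2d+4$.
\end{enumerate}
From $m\ge N_*\log(1/\delta)$ data points, one can construct a bilinear surrogate of dimension at most $N_*$ that, with probability at least $1-\delta$, is $\varepsilon$-accurate on $[0,T]$ for all these observables. The exponent $\kappa$ depends only on $\XX$, $\XX'$, $\UU$, $P$, the margin in Assumption~\ref{as:hyp} and the $\mathcal C^2$-norms of the~$g_i$. In particular, it does not depend on~$r$.
\end{thm}

Besides the data, the construction uses $P$, its margin and a-priori bounds on the derivatives. For $\mathcal C^\infty$-systems and observables, and fixed~$\varepsilon$, case~(2) yields the dimension $e^{o(T)}$.

\begin{proof}
We use the coordinates of Section~\ref{sec:setting}. Choose $\rho,\lambda>0$ such that the $8\rho$-neighborhood of~$\XX$ lies in $\XX'\cap(-1,1)^d$ and \eqref{eq:hyp} holds on it with $2\lambda$ in place of~$\lambda$. Let $\chi_0$ be a cutoff of Gevrey class two that equals one within distance $5\rho$ of~$\XX$ and is supported within distance~$6\rho$. Let $Q$ be a large integer.

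Cover $\operatorname{supp}\chi_0$ by grid cubes of side~$h$ contained in~$\XX'$. In case~(1), take $h$ small but fixed, and $n=Q$. In case~(2), take $h=1/Q$ and $n=r$. On each cube, a Taylor polynomial of degree less than~$n$ approximates $f(\cdot,e_i)$ up to $\eta_0=Ce^{-Q}$ or $\eta_0=CQ^{-r}$, respectively. Divide the cubes into subcubes of side $h/(4dn^2)$. There are at most $CQ^{2d}$ of them, each of volume at least $Q^{-2d}/C$. If $m\ge CQ^{2d+1}\log(1/\delta)$, then, with probability at least $1-\delta$, every subcube contains a point of every data set. We work on this event.

On each cube, fit a polynomial of degree less than~$n$ by minimizing the largest residual. At the data points, it differs from the Taylor polynomial by at most $2\eta_0$. By Markov's inequality for derivatives of polynomials, the difference is at most $4\eta_0$ on the whole cube. Affine interpolation in~$u$ yields a piecewise polynomial $\check f$ with $|\check f-f|\le C\eta_0$ on $\operatorname{supp}\chi_0\times\UU$.

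Set $\hat f=\Pi_Q(\chi_0\check f)$ and $\hat\varphi=\Pi_Q(\chi_0\varphi)$. The Fourier coefficients of $\chi_0f$ and $\chi_0\varphi$ at frequency~$l$ are $\mathcal O(e^{-c\sqrt{|l|}})$ in case~(1) and $\mathcal O(|l|^{-r})$ in case~(2). Also, $\|\Pi_Qv\|_{\mathcal C^2}\le CQ^{d+2}\|v\|_\infty$. Hence, for all $u\in\UU$,
\[
\|\hat f-\chi_0f\|_{\mathcal C^2}+\|\hat\varphi-\chi_0\varphi\|_\infty\le\eta:=\begin{cases}Ce^{-c\sqrt Q}&\text{in case (1)},\\ CQ^{-r/2}&\text{in case (2)}.\end{cases}
\]
For large~$Q$, the field $\hat f$ satisfies Assumption~\ref{as:trig} with the closed $\rho$-neighborhood $\XX_1$ of~$\XX$ in place of~$\XX$. The bound $\Lambda$ is determined by $d$ and the $\mathcal C^2$-norm of $\chi_0f$.

Let $t\le T$ and $x_0\in\mathcal A_u(t)$. By Gronwall's inequality, the trajectory $\hat x$ of~$\hat f$ satisfies $|\hat x-x|\le\eta e^{2\Lambda T}$ on $[0,t]$. Choose
\[
Q=\lceil C(T+\log(1/\varepsilon))^2\rceil\qquad\text{or}\qquad Q=\lceil C(e^{2\Lambda T}/\varepsilon)^{2/r}\rceil,
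\]
respectively, with $C$ large. Then $Q\ge T$, the trajectory $\hat x$ stays in~$\XX_1$, and both $|\hat\varphi(\hat x(t))-\varphi(x(t))|$ and $\|\hat\varphi\|_\infty e^{-Q}$ are at most $\varepsilon/2$. Theorem~\ref{thm:core}, applied to $\hat f$ and the normalized~$\hat\varphi$, completes the proof.
\end{proof}

\begin{rem}\label{rem:limits}
Theorem~\ref{thm:main} is a statement about dimension and data, and we do not propose the construction as a numerical method. The exponent~$\kappa$ is large, the data is noise-free, and the model contains numbers with polynomially many digits. Its predictions may be very large once the true state has left~$\XX$. We make no claim about the eDMD estimator itself.
\end{rem}

The next result shows that the dependence on~$T$ is of the right type in both cases, and that Assumption~\ref{as:hyp} cannot simply be dropped. Let $N(T)$ be the least dimension of a bilinear surrogate that is $\frac12$-accurate on $[0,T]$.

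\begin{prop}\label{prop:lower}
For large~$T$, the following holds with constants $c>0$ independent of~$T$.
\begin{enumerate}
\item Let $\dot x_1=-x_1$, $\dot x_2=x_2+ug(x_1)$, $\XX=[-1,1]^2$, $\UU=[-1,1]$ and $\varphi=x_2$. For $g(x)=1/(2-x)$, we have $N(T)\ge cT$. For the $\mathcal C^r$-function $g(x)=(x-\frac12)_+^{r+1}$, $r\ge1$, we have $N(T)\ge ce^{T/(r+2)}$. Assumption~\ref{as:hyp} holds in both cases.
\item Let $\dot x_1=x_1+u_1+u_2x_2-u_3x_1^3$, $\dot x_2=-x_2$, $\XX=[-b,b]\times[-1,1]$, $\UU=[-1,1]^2\times[0,1]$ and $\varphi=x_1$. For $b<1/\sqrt3$, the growth of $N(T)$ is at most polynomial. For $b=4$, we have $N(T)\ge ce^T$.
\end{enumerate}
\end{prop}
\begin{proof}
(1) Assumption~\ref{as:hyp} holds with $P=\operatorname{diag}(M,-1)$ for large~$M$. Take initial states $(\xi,0)$ with $\xi\in[0,1]$ and controls supported in $[0,\log2]$. Then $|x_2|\le1$ on this interval. Afterwards, $x_2(t)=e^tw(\xi)$ with
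\[
w(\xi)=\int_0^{\log2}e^{-s}g(e^{-s}\xi)u(s)\dd s .
\]
Suppose that, for points $\xi_1,\dots,\xi_n$, every pattern $w(\xi_i)=\pm e^{-T}$ is attained by a control. The corresponding trajectories stay in~$\XX$ and end at $x_2(T)=\pm1$. So linear functionals realize every sign pattern on the vectors $\Psi(\xi_i,0)$. These vectors are then linearly independent, and $N(T)\ge n$.

For the first function, take $\xi_i=i/n$. The attainable vectors $(w(\xi_i))_i$ form a compact convex set with support function
\[
v\mapsto\int_2^4\Big|\sum_i\frac{v_i}{y-\xi_i}\Big|\frac{\mathrm dy}y .
\]
Write the sum as $p(y)/\prod_i(y-\xi_i)$ with $\deg p<n$. Expansion in Legendre polynomials gives $\max_{[0,1]}|p|\le C^n\|p\|_{L^1(2,4)}$. Moreover, $|p(\xi_i)|=|v_i|\prod_{j\ne i}|\xi_i-\xi_j|\ge(2e)^{-n}|v_i|$. Thus the support function is at least $C_1^{-n}|v|_1$ for some $C_1>1$, and the set contains $[-C_1^{-n},C_1^{-n}]^n$. We may take $n=\lfloor T/\log C_1\rfloor$.

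For the second function, $e^{-s}g(e^{-s}\xi)=e^{-(r+2)s}(\xi-e^s/2)_+^{r+1}$. By Taylor's formula, every smooth~$w$ supported in $(\frac12,1)$ is attained with $|u|\le C_r\|w^{(r+2)}\|_\infty$. Sums of $n$ disjoint bumps of height $\pm e^{-T}$ are therefore attained if $C_r'n^{r+2}e^{-T}\le1$.

(2) For $b<1/\sqrt3$, Theorem~\ref{thm:main} applies with $P=\operatorname{diag}(-1,M)$ for large~$M$. For $b=4$, we use a spectral-norm argument of the kind known from communication complexity~\cite{For02}. Start in $x\in[-1,1]^2$, apply the constant control $(u_1,u_2,0)$ until time $\log2$, and then $(0,0,1)$. The trajectory stays in~$\XX$. With $\phi=x_1+\frac12u_1+\frac38u_2x_2$ and $\eta=e^{-T}$, explicit integration shows that $x_1(T)$ has the sign of~$\phi$, and that $|x_1(T)|\ge1/\sqrt2$ if $|\phi|\ge\eta$.

The prediction at time~$T$ is a kernel $H(x;u_1,u_2)$ on $[-1,1]^2\times[-1,1]^2$. It has rank at most~$N$ and is bounded by~$5$, so its trace norm is at most $C\sqrt N$. Let $w\ne0$ be smooth, odd, nonnegative on $(0,\infty)$ and supported in $\{1\le|s|\le2\}$. Then
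\[
\iint H\,w(\phi/\eta)\ge\big(\tfrac1{\sqrt2}-\tfrac12\big)\iint|w(\phi/\eta)|\ge c\eta .
\]
Consider the operator on $L^2(\RR^2)$ with kernel $w(\phi/\eta)$. After Fourier transformation in $x_1$ and~$u_1$, it acts at frequency~$\xi$ by a constant multiple of the kernel $\eta\hat w(\eta\xi)e^{3i\xi u_2x_2/8}$. By Plancherel's theorem and $\hat w(0)=0$, its norm is at most $C\sup_\xi\eta|\hat w(\eta\xi)||\xi|^{-1/2}\le C\eta^{3/2}$. Hence $c\eta\le C\sqrt N\eta^{3/2}$, which is the claim.
\end{proof}

\section{Optimal and predictive control}\label{sec:ocp}

The surrogate is not reliable after the state has left~$\XX$. In this section, we show that an optimizer cannot take advantage of this. Consider the cost
\[
\mathcal J(u)=\int_0^T\ell_1(x(t;x_0,u))+\ell_2(u(t))\dd t
\]
with continuous $\ell_2$, and constraint functions $h_1,\dots,h_p$. As in~\cite{SWPPN23}, we assume
\begin{equation}\label{eq:interior}
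\{x\in\XX\mid h_j(x)\le0\text{ for all }j\}\subset\operatorname{int}\XX .
\end{equation}
For $\eta\ge0$, let $V_\eta(x_0)$ be the infimum of~$\mathcal J$ over the controls that keep the state in~$\XX$ and satisfy $h_j(x(t))\le-\eta$ for all $j$ and $t\in[0,T]$. Thus $V_0$ is the optimal value. The surrogate problem reads
\begin{equation}\label{eq:socp}
\begin{split}
&\text{Minimize}\quad\tilde{\mathcal J}(u)=\int_0^T\tilde\ell_1(t;x_0,u)+\ell_2(u(t))\dd t\\
&\text{subject to}\quad\tilde h_j(t;x_0,u)\le-\varepsilon\quad\text{for all }j\text{ and }t\in[0,T].
\end{split}
\end{equation}
Its dynamics are bilinear, and its state cost and state constraints are linear in the lifted state.

\begin{prop}[Constraint satisfaction and suboptimality]\label{prop:ocp}
Let \eqref{eq:interior} and the hypotheses of Theorem~\ref{thm:main} hold for the observables $\ell_1,h_1,\dots,h_p$, and use the surrogate of that theorem. With probability at least $1-\delta$, the following holds for all $x_0\in\XX$.
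\begin{enumerate}
\item Every control that is feasible for~\eqref{eq:socp} keeps the true state in~$\XX$, satisfies $h_j(x(t;x_0,u))\le0$ for all $j$ and $t\in[0,T]$, and has $|\mathcal J(u)-\tilde{\mathcal J}(u)|\le\varepsilon T$.
\item If $V_{2\varepsilon}(x_0)<\infty$, then \eqref{eq:socp} is feasible, and every minimizer~$\tilde u$ satisfies
\[
V_0(x_0)\le\mathcal J(\tilde u)\le V_{2\varepsilon}(x_0)+2\varepsilon T .
\]
\end{enumerate}
\end{prop}
\begin{proof}
Suppose that the surrogate is $\varepsilon$-accurate and that $u$ is feasible. Let $t_1\le T$ be the largest time with $x([0,t_1])\subset\XX$. On $[0,t_1]$, we have $h_j(x(t))\le\tilde h_j(t)+\varepsilon\le0$. By~\eqref{eq:interior}, $x(t_1)$ is an interior point of~$\XX$, which forces $t_1=T$. This proves~(1). Every control~$u$ admitted in the definition of $V_{2\varepsilon}$ is feasible for~\eqref{eq:socp}. Hence
\[
\mathcal J(\tilde u)\le\tilde{\mathcal J}(\tilde u)+\varepsilon T\le\tilde{\mathcal J}(u)+\varepsilon T\le\mathcal J(u)+2\varepsilon T,
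\]
and (2) follows.
\end{proof}

The corresponding statements in~\cite{SWPPN23} are averaged over the initial state, whereas these hold for each~$x_0$. In the analytic case, even $\varepsilon=e^{-T}$ requires only polynomial dimension and data. Since one surrogate serves all initial states, Proposition~\ref{prop:ocp} applies at every step of a predictive controller, and the true constraints hold as long as the surrogate problems are feasible. Recursive feasibility needs further ingredients and is not addressed here.

\section{Conclusion and outlook}\label{sec:concl}

For analytic systems satisfying a possibly indefinite Lyapunov inequality on a convex set, we constructed bilinear surrogates whose dimension and data requirements are polynomial in the horizon and in the number of accurate digits. They are accurate until the state leaves the set, which is enough for constrained optimal control. The lower bounds show that enlarging the set can change the required dimension from polynomial to exponential.

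Three questions remain open. The first is the optimal exponent in Theorem~\ref{thm:main}. The second is a characterization of the constraint sets that admit surrogates of polynomial size, including those with neutral directions. The third is whether a regression method can find such surrogates in a numerically useful form.

\end{document}
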